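# The Cost of Learning the Global Shrinkage Parameter in Bayesian Relevance Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Ghosh (2022) gave contraction rates for relevance vector machines with a well conditioned kernel matrix, an unknown error variance, and global-local priors whose local scales have a finite fourth moment. Their global parameter is a deterministic sequence. We show that these rates are lost when it receives an ordinary hyperprior, and we find the rates that replace them. The kernel enters only through the variance $v_n$ of its eigenvalues. For $q$-sparse coefficients and polynomial local tails of index above eight, the maximum risk of the posterior mean has exact order $q\log(n/q)+\min\{q/v_n,\sqrt{nq}\}$, and the squared contraction radius has exact order $\min\{\sqrt{nq/v_n},\,n^{3/4}q^{1/4}\}$. For every tail index above four, the posterior mean attains the minimax rate if and only if $v_n\log(n/q)$ is bounded away from zero. Nearly orthogonal designs are therefore the least favorable ones.

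## 1. Introduction

Kernel methods reduce a nonlinear regression on any number of covariates to a linear model with one coefficient per observation. The relevance vector machine (RVM) of Tipping (2001) gives each coefficient its own prior variance, and Chakraborty et al. (2012) developed a hierarchical Bayes version. Since the model has as many coefficients as observations, no residual degrees of freedom are left for the error variance.

Fang and Ghosh (2022) studied the RVM under global-local priors. They assumed a kernel matrix bounded in both directions, $q$ nonzero coefficients of bounded size, and local scales with a finite fourth moment. They gave bounds of order $q$ for the risk of the posterior mean and for the posterior variance, provided that the global parameter satisfies $\tau_n^2\preceq qn^{-3/2}$. The designs for which they verified the kernel condition make the kernel matrix almost a multiple of the identity. In applications the global parameter is usually given a prior, such as the half-Cauchy. We ask whether their theory extends to this fully hierarchical model.

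Earlier work might suggest that it does. For normal means with known variance, posterior means with a tuned global parameter are minimax for many local priors (Ghosh and Chakrabarti, 2017; Han, 2026). Adaptation through hyperpriors was obtained by van der Pas et al. (2017) and Song (2020). Song and Liang (2023) allow correlated designs and unknown variance, with a deterministic global scale. The closest result is that of Wakayama (2026). For orthogonal designs, with the global parameter and the variance both learned, the posterior mean remains minimax under the horseshoe and two other families.

On the negative side, Castillo et al. (2015) and Bhattacharya et al. (2016) found suboptimal concentration for certain light-tailed priors with known variance. Moran et al. (2019) showed that conjugate priors can underestimate the variance. We know of no earlier determination of the rates for the present model, even for the identity matrix.

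We first prove lower bounds, which apply even when all true coefficients are zero, and then prove matching upper bounds. The table gives the resulting worst-case orders of squared error for local priors with tail index $\alpha>8$.

| | Posterior mean | Posterior draw |
|---|---|---|
| $\tau=q/n$ fixed | $q\log(n/q)$ | $q\log(n/q)$ |
| $\tau$ learned, $\sigma$ known | $q\log(n/q)$ | $\sqrt{nq}$ |
| $\tau,\sigma$ learned, $v_n\asymp1$ | $q\log(n/q)$ | $\sqrt{nq}$ |
| $\tau,\sigma$ learned, $v_n\preceq\sqrt{q/n}$ | $\sqrt{nq}$ | $n^{3/4}q^{1/4}$ |

The reason is that an increase in $\tau^2$ can be hidden by a decrease in $\sigma^2$. The data detect this exchange through their covariance, their kurtosis and their extreme values. The respective costs in log likelihood are roughly $nv_n\tau^4$, $n\tau^8$ and $n\tau^\alpha$. The posterior lets $\tau$ grow until the total cost reaches $q$.

The first two effects have known counterparts. Eigenvalue dispersion governs the estimation of variance components (Dicker and Erdogdu, 2017), and the scale $n^{-1/8}$ occurs in normal mixtures with unknown variance (Chen and Chen, 2003).

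Section 2 sets out the model. Sections 3 and 4 contain the lower and upper bounds for bounded kernels. Section 5 treats Gaussian and polynomial kernels, and Section 6 is a discussion.

## 2. Hierarchical Regression Model with a Random Global Parameter

### 2.1 Fully Hierarchical Relevance Vector Machine

The true model is $Y=K\beta_0+\epsilon$, where $\epsilon\sim N(0,\sigma_0^2I_n)$ and $K$ is the $n\times n$ matrix with entries $K(x_i,x_j\mid\theta)$. The covariates and the kernel parameter $\theta$ are nonrandom. The fitted model is

1. $Y\mid\beta,\sigma^2\sim N(K\beta,\sigma^2I_n)$;
2. $\beta_j\mid\sigma,\tau,\lambda_j\sim N(0,\sigma^2\tau^2\lambda_j^2)$ independently;
3. $\sigma^2\sim IG(a/2,b/2)$ with $a,b>0$, the $\lambda_j$ are i.i.d. copies of a positive variable $\lambda$ with a fixed law, and $\tau$ has density $h$, all independently.

This is Model 1 of Fang and Ghosh (2022), except that $\tau$ is random. Let $\ell_0[q]$ be the set of vectors with at most $q=q_n$ nonzero entries. We study

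$$
R_n^{\rm mean}=\sup_{\beta_0\in\ell_0[q]}E_0\|E(K\beta\mid Y)-K\beta_0\|^2,\qquad
R_n^{\rm post}=\sup_{\beta_0\in\ell_0[q]}E_0E(\|K\beta-K\beta_0\|^2\mid Y).
$$

Here $P_0$ and $E_0$ refer to the true model. The variance of the eigenvalues of $K$ is

$$
v_n=n^{-1}\operatorname{tr}K^2-(n^{-1}\operatorname{tr}K)^2 .
$$

If $K$ has unit diagonal, then $v_n=n^{-1}\sum_{i\ne j}K_{ij}^2$.

### 2.2 Notations

Positive constants $c,C$ may change between occurrences. They do not depend on $n$ or $\beta_0$, and all statements are for large $n$. We write $x\preceq y$ for $x\le Cy$, and $x\asymp y$ if also $y\preceq x$. Put $L=\log(n/q)$. When $1\le q=o(n)$, we have $L\to\infty$ and $\log n\le qL=o(n)$.

The vector $x_D$ keeps the coordinates of $x$ in $D$, and $\|x\|_{(k)}=\max_{|D|\le k}\|x_D\|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. In the proofs we rescale $Y$, $\beta$ and $b$ so that $\sigma_0=1$. Set

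$$
\rho=\sigma\tau,\quad \zeta=(Y-K\beta)/\sigma,\quad W=K^{-1}Y,\quad \Gamma=K^{-2},\quad \kappa=n^{-1}\operatorname{tr}K^2,\quad B=K^2-\kappa I .
$$

Given $(\sigma,\tau)$, the $\beta_j$ are i.i.d. with an even density $f_\rho$ that decreases in $|x|$.

**Large and small coefficients.** For a threshold $\delta\in(0,1]$, let $u_j=\beta_j1(|\beta_j|>\delta)$ and $A=\{j:u_j\neq0\}$. For $j\notin A$ put $\gamma_j=\beta_j$. For $j\in A$, draw $\gamma_j$ afresh from $f_\rho$ conditioned on $[-\delta,\delta]$. Then $\beta=u+\gamma-\gamma_A$, and

$$
\epsilon=K\Delta+\xi,\qquad\text{where }\ \Delta=u-\gamma_A-\beta_0,\quad \xi=K\gamma+\sigma\zeta. \tag{1}
$$

Let $p_\rho$ be the prior probability that $u_j\ne0$ given $\rho$, and let $e_k=e_k(\rho)$ be the $k$th prior moment of $\gamma_j$ given $\rho$. For $k=2,4$ we have $e_k\preceq\rho^k$ if $E\lambda^k<\infty$. Also $e_2\succeq\rho^2$ if $\rho\le\delta$.

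**Two joint laws.** Let $\Pi$ be the prior, and let $\mathbb P$, with expectation $\mathbb E$, be the joint law of parameters and data in the fitted model. Under $\mathbb P$, given $(\sigma,\tau)$, all coordinates of $u$, $\gamma$ and $\zeta$ are independent, and $\zeta\sim N(0,I)$.

Let $Q$ be the law obtained by drawing $Y$ from $P_0$ and then the parameters from the posterior. If $\mathcal L$ is the likelihood ratio of $N(K\beta,\sigma^2I)$ to $P_0$, then

$$
dQ/d\mathbb P=1/Z,\qquad Z=\int\mathcal L\,d\Pi. \tag{2}
$$

An event is called *rare* if its $Q$-probability is $O(n^{-4})$.

**Standard inequalities.** Let $\chi$ have independent centered coordinates, each standard normal or bounded by one. If $T$ has $n$ rows and $\|T\|\preceq1$, a union bound over supports and nets gives, for every $C'$, a constant $C$ such that

$$
P(\|T\chi\|_{(k)}^2>CkL)\le e^{-C'qL},\qquad q\le k\le n. \tag{3}
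$$

For a square matrix $T$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
P(|\chi^\top T\chi-E\chi^\top T\chi|>y)\le2\exp[-c\min\{y^2/\|T\|_F^2,\ y/\|T\|\}]. \tag{4}
$$

## 3. Lower Bounds with Bounded Kernel

**Regularity conditions:**

**(A1)** $c_1I\le K\le c_2I$ for fixed $c_1,c_2>0$.

**(A3)** $1\le q=o(n)$.

**(B1)** $h(\tau)\asymp H_n\tau^{s-1}$ on $(0,\tau_0]$, where $s,\tau_0>0$ are fixed and $H_n\ge n^{-C}$.

**(B2)** $P(\lambda>x)\asymp x^{-\alpha}$ for $x\geq1$, where $\alpha>0$, and $E\lambda^{-\nu}<\infty$ for some $\nu\in(0,1)$.

**Remark 1.** Conditions (A1) and (A3) keep their labels from Fang and Ghosh (2022). We do not impose their condition (A2), which bounds the true coefficients. Half-Cauchy, half-normal and uniform priors on $\tau$, and gamma priors on $\tau^2$, satisfy (B1) with $H_n=1$. Condition (B2) covers inverse gamma and beta prime priors on $\lambda^2$. Under it, $E\lambda^4<\infty$ exactly when $\alpha>4$.

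Squaring is bi-Lipschitz on $[c_1,c_2]$, so (A1) gives $\|B\|_F^2\asymp nv_n$. For $\alpha\ge4$ define

$$
r_n=\min\Big\{\frac q{v_n},\ \sqrt{nq},\ n\Big(\frac qn\Big)^{4/\alpha}\Big\},\qquad t=\Big(\frac{r_n}n\Big)^{1/4},
$$

with $q/0=\infty$. Then

$$
(q/n)^{1/4}\preceq t\le (q/n)^{1/8},\qquad \max\{nv_nt^4,\ nt^8,\ nt^\alpha\}=q. \tag{5}
$$

**Theorem 1.** *Assume (A1), (B1) and $E\lambda^\alpha<\infty$ for some $\alpha\geq4$. Let $\beta_0=0$, and compute $r_n$ with $q=1$. Then, for every sequence $m_n\to0$,*

$$
E_0\|E(K\beta\mid Y)-K\beta_0\|^2\succeq r_n,\qquad
E_0\Pi\big(\|K\beta-K\beta_0\|^2\le m_n\sqrt{nr_n}\mid Y\big)\to0. \tag{6}
$$

**Remark 2.** The zero vector satisfies (A2) and belongs to every $\ell_0[q]$. For every local prior with a finite fourth moment, the squared contraction radius at zero is at least of order $\sqrt n$. For gamma or inverse Gaussian local priors and $v_n\preceq n^{-1/2}$, it is at least of order $n^{3/4}$, and the posterior mean has risk at least of order $\sqrt n$.

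**Theorem 2.** *Assume (A1), (A3), (B1) and (B2) with $\alpha>4$. Then (6) holds for any $\beta_0$ with $q$ entries equal to $n\sigma_0$ and all others zero. Moreover,*

$$
R_n^{\rm mean}\succeq qL+r_n,\qquad R_n^{\rm post}\succeq\sqrt{nr_n}.
$$

We prove both theorems from two lemmas, treating the following cases together.

- *Case I.* The assumptions of Theorem 1 hold. Put $q=1$, $S=\emptyset$, $\nu=1$ and $M=\max(1,\sigma)$.
- *Case II.* Conditions (A1), (A3), (B1), (B2) hold with any $\alpha>0$, and $\beta_0\in\ell_0[q]$ is arbitrary. Let $S$ be a set of size $q$ containing its support, and put $M=\max(1,\sigma,\rho)$.

Write $w=\prod_{j\in S}(1+|\beta_{0j}|)^{-1-\alpha}$.

In Case II, integrating the normal density over dyadic ranges of $\lambda$ gives

$$
f_\rho(x)\preceq\rho^\alpha|x|^{-1-\alpha}\ \ (x\ne0),\qquad f_\rho(x)\succeq\rho^\alpha|x|^{-1-\alpha}\ \ (|x|\ge\rho). \tag{7}
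$$

The lower bound uses $P(y<\lambda\le Cy)\succeq y^{-\alpha}$ for $y\ge1$ and a large $C$. In both cases $\Pi(|\beta_j|>x\mid\rho)\preceq(\rho/x)^\alpha$.

**Lemma 1.** *In either case there are constants $C_*$ and $C_0\ge5$, not depending on $\delta$, with the following properties.*

*(a) $E_Q\|\beta-\beta_0\|^4\preceq n^2$, and the complement of $\mathcal E=\{M\le C_*,\ \|\zeta\|^2\le C_*n,\ \|\epsilon\|^2\le C_*n\}$ is rare.*

*(b) Let $F$ be an event determined by $(\sigma,\tau,\gamma,u_{S^c},\zeta)$. If $\mathbb P(F\mid\sigma,\tau)\preceq e^{-C_0qL}$ uniformly on $\{M\le C_*\}$, then $F$ is rare.*

**Proof of Lemma 1:** We first show that, for every $Y$,

$$
Z\ge we^{-CqL}. \tag{8}
$$

Let $\tau'=(q/n)^{\max(1,1/\alpha)}$. Restrict the integral to $\tau'\le\tau\le2\tau'$ and $1\le\sigma^2\le1+1/n$, a set of prior mass at least $n^{-C}$. On this set, with $d=\beta-\beta_0$,

$$
\mathcal L\ge\exp\{-1/2+\sigma^{-2}\langle\epsilon,Kd\rangle-c_2^2\|d\|^2/2\}.
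$$

For $j\in S$, the prior density is at least $c\rho^\alpha(1+|\beta_{0j}|)^{-1-\alpha}1(|d_j|\le1)$. After this replacement the integrating measure is symmetric in $d$. Since $\cosh\geq1$, the linear term in the exponent may be dropped.

For $j\notin S$, the tail bound gives $\mathbb E[\min(\beta_j^2,1)\mid\rho]\preceq q/n$. These coordinates therefore contribute at least $(1-Cq/n)^n\ge e^{-C'q}$. Those in $S$ contribute at least $we^{-CqL}$. This proves (8).

In Case II, for $y>0$ and $M'\ge\max(1,\rho,y)$,

$$
\mathbb E[e^{-(\beta_j-x)^2/y^2}\mid\rho]\preceq (M')^{1+\alpha}(1+|x|)^{-1-\alpha}. \tag{9}
$$

This is trivial for $|x|\le4M'$. Otherwise split at $|\beta_j|=|x|/2$, bounding the integrand on the inner part and using (7) on the outer part. The same argument applies to $u_j$ in place of $\beta_j$.

Put $y=(1+4\sigma^2)^{1/2}/c_1$. Since $\epsilon=K(\beta-\beta_0)+\sigma\zeta$, integration over $\zeta$ gives

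$$
\mathbb E[e^{\|\zeta\|^2/4-\|\epsilon\|^2}\mid\sigma,\tau]\le C^n\prod_{j=1}^n y^{-1}\,\mathbb E[e^{-(\beta_j-\beta_{0j})^2/y^2}\mid\sigma,\tau].
$$

A factor with $j\notin S$ is at most $y^{-1}$. In Case II it is also at most $Cy^{-1}(y/\rho)^\nu$, because $e^{-x^2}\le|x|^{-\nu}$. In both cases it is $O(M^{-\nu})$.

Applying (9) on $S$ and using $q=o(n)$, we bound the right side by $C^nwM^{-\nu n/2}$. By (2) and (8),

$$
E_Q[M^{\nu n/2}e^{\|\zeta\|^2/4-\|\epsilon\|^2}]\le C^n .
$$

As $E_0e^{\|\epsilon\|^2/4}=2^{n/2}$, Hölder's inequality gives $E_Q[M^{\nu n/10}e^{\|\zeta\|^2/20}]\le C^n$. Hence $E_QM^8\preceq1$, $E_Q\|\zeta\|^8\preceq n^4$, and $Q(\mathcal E^c)\le e^{-n}$ for large $C_*$. Part (a) follows from $c_1\|\beta-\beta_0\|\le\|\epsilon\|+\sigma\|\zeta\|$.

On $\mathcal E$ we have $\|u_S-\beta_0\|^2\le Cn$. The indicator of this inequality is at most $e^{Cq}\prod_{j\in S}e^{-q(u_j-\beta_{0j})^2/n}$. By (9) with $y^2=n/q$, its conditional $\mathbb P$-probability is at most $we^{CqL}$ on $\{M\le C_*\}$. Given $(\sigma,\tau)$, the event $F$ is independent of $u_S$. Thus

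$$
Q(F\cap\mathcal E)\le e^{CqL}\,\mathbb P(F,\ M\le C_*),
$$

and (b) follows because $qL\ge\log n$. ∎

**Remark 3.** Fang and Ghosh (2022) identify the $P_0$-expectation of a posterior moment with the prior moment. That identity holds under $\mathbb P$ but not generally under $Q$. We use Lemma 1 in its place and do not rely on their theorems. Comparing posterior and prior probabilities through a lower bound on $Z$ is a standard device (Ghosal and van der Vaart, 2007; Castillo, 2008).

The second lemma measures how well small coefficients can imitate noise. Put $\delta_0=\min\{1,1/(3c_2)\}$.

**Lemma 2.** *Assume (A1). Fix $\sigma$, $\rho$, $\delta\le\delta_0$ and $z\in\mathbb R^n$, with $|\sigma^2+\kappa e_2-1|\le n^{-1/2}$. If $P'$ is the law of $K(\gamma+z)+\sigma\zeta$ under $\mathbb P(\cdot\mid\sigma,\rho)$, then*

$$
{\rm KL}(N(0,I)\,\|\,P')\preceq1+nv_ne_2^2+ne_4^2+\|z\|^2 .
$$

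**Proof of Lemma 2:** Multiply both vectors by $K^{-1}$. We split a multiple of the identity off the covariance, a device used for spin systems by Bauerschmidt and Bodineau (2019). With $a_0=1/(2c_2)$, the two laws are those of the independent sums

$$
N(0,(a_0^2+e_2)I)+N(0,\Gamma-(a_0^2+e_2)I)
\quad\text{and}\quad
\{\gamma+N(0,a_0^2I)\}+N(z,\sigma^2\Gamma-a_0^2I).
$$

By the data processing inequality, it suffices to add the divergences between corresponding summands.

The second summands have covariances between $a_0^2I$ and $CI$. These covariances differ by

$$
(\sigma^2-1)\Gamma+e_2I=\Gamma\{(\sigma^2+\kappa e_2-1)I+e_2B\}.
$$

Their divergence is therefore $O(1+nv_ne_2^2+\|z\|^2)$.

The first summands have i.i.d. coordinates. Rescale so that $a_0=1$. Then $|\gamma_j|\le1$ and $e_2\le1/2$. Let $\phi$ be the standard normal density, $g_0$ the $N(0,1+e_2)$ density, and $g_1(x)=E\phi(x-\gamma_j)$. Symmetry gives $g_1\ge e^{-1/2}\phi$.

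Expand $g_1$ in $\gamma_j$ and $g_0$ in its variance. Since odd moments vanish and $e_2^2\le e_4$, both differ from $\phi+e_2\phi''/2$ by at most $Ce_4(1+x^4)e^{-x^2/3}$. Consequently

$$
{\rm KL}(g_0\|g_1)\le\int(g_0-g_1)^2/g_1\preceq e_4^2 .
$$

Summing over the $n$ coordinates proves the lemma. ∎

We will apply Lemma 2 on the set

$$
\mathcal B=\{t\le\rho\le2t,\ |\sigma^2+\kappa e_2(\rho)-1|\le n^{-1/2}\},\qquad \Pi(\mathcal B)\asymp H_nt^sn^{-1/2}. \tag{10}
$$

The estimate holds because $(\sigma,\rho)$ has prior density of order $H_n\rho^{s-1}$ for $\sigma\in[1/2,2]$ and small $\rho$.

Suppose $E\lambda^4<\infty$. Consider any mixture of the laws $P'$ with $(\sigma,\rho)\in\mathcal B$ and $\|z\|^2\le q$. Let $Z_0$ be its likelihood ratio to $N(0,I)$, evaluated at $\epsilon$. Lemma 2, (5) and convexity give $E_0\log(1/Z_0)\preceq q$. Since $E_0\log_+Z_0\le E_0Z_0=1$,

$$
E_0\log_+(1/Z_0)\preceq q. \tag{11}
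$$

**Proof of Theorems 1 and 2:** Take $\delta=\delta_0$ and the stated $\beta_0$. We first prove that

$$
\lim_{x\downarrow0}\limsup_{n\to\infty}Q(\tau\le xt)=0. \tag{12}
$$

Let $z_j$ be independent and uniform on $[-1,1]$ for $j\in S$, and zero otherwise. On $\mathcal B$ we have $(1-p_\rho)^n\ge e^{-Cq}$, by (5). For $j\in S$, the variable $n+\gamma_j+z_j$ has density at most $1/2$ and lies in $[n-2,n+2]$.

By (7), the conditional prior of $\beta$ thus dominates $e^{-Cq}t^{\alpha|S|}w$ times the law of $\beta_0+\gamma+z$. Fix $\eta>0$. By (10), (11) and Markov's inequality, with $P_0$-probability at least $1-\eta$,

$$
Z\ge e^{-C_\eta q}\,t^{\alpha|S|+s}\,wH_nn^{-1/2}. \tag{13}
$$

Under $P_0$, the variable $\|W_{S^c}\|^2$ has mean of order $n$ and variance $O(n)$. For a large $y=y(\eta)$, the event

$$
F=\Big\{\|W_S-\beta_0\|^2\le yq,\quad \big|\log\|W_{S^c}\|^2-\log E_0\|W_{S^c}\|^2\big|\le yn^{-1/2}\Big\}
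$$

therefore has $P_0$-probability at least $1-\eta$. We bound its $\mathbb P$-probability on $\mathcal E\cap\{\tau\le xt\}$.

In Case II, fix $\sigma,\tau,\zeta,\beta_{S^c}$ with $\sigma\le C_*$, $\|\zeta\|^2\le C_*n$ and $\tau\le xt$. The first constraint in $F$ confines $\beta_S$ to a ball of volume at most $(2\pi ey)^{q/2}$. All coordinates in this ball exceed $n/2$. By (7), the ball has conditional probability at most $e^{C_\eta q}(xt)^{\alpha q}w$.

In both cases, $(\tau,W_{S^c}/\sigma)$ is independent of $\sigma$ under $\mathbb P$, and $\log\sigma^2$ has a bounded density. Given $\tau$, the second constraint thus has probability $O(yn^{-1/2})$. Combining these bounds with (B1),

$$
\mathbb P(F\cap\mathcal E\cap\{\tau\le xt\})\le e^{C_\eta q}(xt)^{\alpha|S|+s}wH_nn^{-1/2}.
$$

From (2) and (13),

$$
Q(\tau\le xt)\le2\eta+o(1)+e^{C_\eta q}x^{\alpha|S|+s}.
$$

Either $q=1$ or $|S|=q$, so the last term tends to zero with $x$, uniformly in $n$. This proves (12).

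By Lemma 1 and binomial and normal tail bounds, outside a rare event we have $\sigma\le C_*$ and

$$
\|\zeta\|^2\le C_*n,\quad \|W_{S^c}\|^2\ge cn,\quad \|\beta_{S^c}\|^2\ge cn\sigma^2\tau^2,\quad |\langle K^{-1}\zeta,\beta_{S^c}\rangle|\le C\sqrt{qL}\,\|\beta_{S^c}\|.
$$

For the third inequality, count the variables $|\beta_j|/\rho$ that exceed their prior median. Now $W=\beta+\sigma K^{-1}\zeta$. If $\sigma$ is below a small constant, the first two inequalities give $\|\beta_{S^c}\|^2\succeq n$. Otherwise the third applies. Hence, outside a rare event,

$$
\|K\beta-K\beta_0\|^2\ge c_1^2\|\beta_{S^c}\|^2\succeq n\min(1,\tau^2). \tag{14}
$$

Since $nt^2=\sqrt{nr_n}$, (12) and (14) prove the second statement in (6) and the bound on $R_n^{\rm post}$.

Outside the same event, the fourth inequality gives

$$
\langle W_{S^c},\beta_{S^c}\rangle\ge\tfrac12\|\beta_{S^c}\|^2-CqL .
$$

By Lemma 1(a), the rare event contributes $O(1)$ to the expectation of the left side. Also $qL=o(nt^2)$, by (5). Therefore

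$$
E_0\langle W_{S^c},E(\beta_{S^c}\mid Y)\rangle=E_Q\langle W_{S^c},\beta_{S^c}\rangle\succeq nt^2 .
$$

As $E_0\|W_{S^c}\|^2\preceq n$, the Schwarz inequality yields $E_0\|E(\beta_{S^c}\mid Y)\|^2\succeq nt^4=r_n$. This proves the first statement in (6).

Finally, $W$ can be generated by adding independent noise to a $N(\beta_0,c_2^{-2}I)$ vector. In that model the minimax squared error over $\ell_0[q]$ has order $qL$ (Donoho et al., 1992; Raskutti et al., 2011). By (A1), every estimator of $K\beta_0$ has maximum risk at least of order $qL$. ∎

## 4. Matching Upper Bounds with Bounded Kernel

**Theorem 3.** *Assume (A1), (A3), (B1) and (B2).*

*(a) Suppose that $\alpha>8$, or that $\alpha>4$ and $v_n\succeq(q/n)^{1-4/\alpha-\eta_0}$ for some $\eta_0>0$. Then*

$$
R_n^{\rm mean}\asymp qL+r_n,\qquad R_n^{\rm post}\asymp\sqrt{nr_n}.
$$

*(b) For every $\alpha>4$, the upper bounds in (a) hold with an extra factor $L^C$.*

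*(c) If $0<\alpha\le4$, then $R_n^{\rm mean}\preceq qL^C$.*

**Remark 4.** Within the class (B2), the posterior mean can lose a power of $n/q$ precisely when $E\lambda^4<\infty$. This is the moment condition of Fang and Ghosh (2022).

We call the situation in (a) the *regular case*. In it, (5) gives

$$
nt^\alpha\le qe^{-cL},\qquad q\le\mathcal D(t)\le2q,\qquad\text{where }\ \mathcal D(\rho)=n(v_n\rho^4+\rho^8). \tag{15}
$$

The proof uses three lemmas. Throughout we work in Case II with $\delta=1/L$.

The following bounded functions detect kurtosis without knowledge of $\sigma$. They are related to the characteristic function method of Jin and Cai (2007). Put

$$
\psi_j(x)=e^{2\Gamma_{jj}}\cos(2x)-2e^{\Gamma_{jj}}\cos(\sqrt2x)+1 .
$$

Under $N(0,\Gamma_{jj}+\omega)$, the mean of $\psi_j$ is $(1-e^{-\omega})^2$. Thus $E_0\psi_j((K^{-1}\epsilon)_j)=0$, whereas for $\sigma,\rho\le C_*$,

$$
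\mathbb E[\psi_j(W_j)\mid\sigma,\tau]=E\big(1-e^{-\rho^2\lambda^2-(\sigma^2-1)\Gamma_{jj}}\big)^2\succeq\rho^4+(\sigma^2-1)^2. \tag{16}
$$

To check the inequality, restrict to an event $\{\lambda\le C\}$ on which $\lambda$ is not constant. There the exponent is bounded, so $(1-e^{-\omega})^2\succeq\omega^2$. The quadratic form $(x,y)\mapsto E[(x\lambda^2+y)^2;\lambda\le C]$ is positive definite, which gives (16).

Given $(\sigma,\tau)$ with $\sigma\le C_*$, any sum $\sum_{j\in D}\psi_j(\beta_j+\sigma(K^{-1}\zeta)_j)$ is sub-Gaussian about its mean under $\mathbb P$, with variance factor $Cn$. Indeed, it is $C\sqrt n$-Lipschitz in $\zeta$, and its conditional mean given $\beta$ is a sum of independent bounded terms. The same holds with $\gamma$ or $0$ in place of $\beta$.

**Lemma 3.** *There is an event $\mathcal G\subset\mathcal E$, with rare complement, on which*

$$
(\sigma^2-1)^4\preceq qL/n,\quad \mathcal D(\rho)\preceq qL,\quad n\rho^\alpha\le qL^C,\quad |A\cup S|\le k_n,\quad \|\Delta\|^2\preceq k_nL .
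$$

*Here $k_n=qL^{C'}$ in general, and $k_n=C'q$ in the regular case.*

**Proof of Lemma 3:** All assertions below hold outside rare events. Statements about $\epsilon$ follow from its law under $P_0$. Statements about $(\gamma,u_{S^c},\zeta)$ follow from their conditional law under $\mathbb P$ and Lemma 1(b). The vector

$$
W_{S^c}=(K^{-1}\epsilon)_{S^c}=(\beta+\sigma K^{-1}\zeta)_{S^c}
$$

can be treated in both ways.

*Kurtosis.* Applying both descriptions to $\sum_{j\notin S}\psi_j(W_j)$, we get from (16)

$$
cn\{\rho^4+(\sigma^2-1)^2\}-C\sqrt{nqL}\le\sum_{j\notin S}\psi_j(W_j)\le C\sqrt{nqL}.
$$

So $\rho^8+(\sigma^2-1)^4\preceq qL/n$. In particular $\rho L^C\to0$ for every $C$.

*Extreme values.* By (3) applied to $K^{-1}\epsilon$, at most $q$ of the $|W_j|$, $j\notin S$, exceed $C_1\sqrt L$, for a suitable $C_1$. Under $\mathbb P$, given $(\sigma,\tau,\zeta)$, these exceedances are independent. By symmetry and (7), each has probability at least $c\rho^\alpha L^{-\alpha/2}$.

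If $n\rho^\alpha L^{-\alpha/2}$ exceeds a large multiple of $qL$, the probability of at most $q$ exceedances is below $e^{-C_0qL}$. Hence $n\rho^\alpha\le qL^C$.

*Large coefficients.* Now $np_\rho\preceq n(\rho L)^\alpha\le qL^C$. A binomial tail bound gives $|A\cup S|\le k_n=qL^{C'}$. By (1),

$$
c_1^2\|\Delta\|^2\le\langle\Delta,K(\epsilon-\xi)\rangle\le\|\Delta\|\big(\|K\epsilon\|_{(k_n)}+\|K\xi\|_{(k_n)}\big). \tag{17}
$$

Thus (3) gives $\|\Delta\|^2\preceq k_nL$.

*Covariance.* Again by (1) and (3),

$$
|\epsilon^\top B\epsilon-\xi^\top B\xi|=|\langle\Delta,KB(\epsilon+\xi)\rangle|\preceq k_nL .
$$

Since $\operatorname{tr}B=0$, we have $E_0\epsilon^\top B\epsilon=0$ and $\mathbb E[\xi^\top B\xi\mid\sigma,\tau]=e_2\|B\|_F^2$. Applying (4) to both forms gives

$$
nv_n\rho^2\preceq\sqrt{nv_nqL}+k_nL.
$$

Multiply by $\rho^2$ and use $\rho^2k_n=o(q)$. The resulting quadratic inequality in $(nv_n\rho^4)^{1/2}$ yields $nv_n\rho^4\preceq qL$.

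*The regular case.* The bounds so far imply $\rho\le L^Ct$. By (15), $np_\rho\le qe^{-cL}$. For $k\ge eq$,

$$
\mathbb P(|A\setminus S|\ge k\mid\sigma,\tau)\le(enp_\rho/k)^k\le e^{-ckL}.
$$

We may therefore take $k_n=C'q$ and repeat (17). ∎

**Lemma 4.** *With $\mathcal G$ and $k_n$ as in Lemma 3,*

$$
E_Q\|\beta-\beta_0\|^2\preceq k_nL+nE_Q[e_2(\rho)1_{\mathcal G}],
$$

$$
E_0\|E(\beta\mid Y)-\beta_0\|^2\preceq k_nL+nE_Q[e_4(\rho)1_{\mathcal G}].
$$

**Proof of Lemma 4:** Bernstein's inequality and Lemma 1(b) give $\sum_j\gamma_j^k\preceq ne_k+qL$ for $k=2,4$, outside a rare event. Rare events contribute $O(1)$ to the risks, by Lemma 1(a). The first bound follows from $\beta-\beta_0=\Delta+\gamma$.

For the second, put $\beta^\circ=\beta-u$. Condition on $Y,\sigma,\tau,|\beta_j|$ and all other coefficients. As $f_\rho$ is even, the sign of $\beta_j$ has conditional mean $\tanh(|\beta_j|z_j)$, where

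$$
z_j=\sigma^{-1}(K\zeta)_j+\sigma^{-2}(K^2)_{jj}\beta_j
$$

depends only on $Y$, $\sigma$ and the other coefficients. Hence

$$
E(\beta\mid Y)=E(u+\tilde\beta\mid Y),\qquad \tilde\beta_j=|\beta_j^\circ|\tanh(|\beta_j^\circ|z_j).
$$

Always $\|\tilde\beta\|^2\le n$ and $\|u-\beta\|^2\le n$. On $\mathcal G$ we have $\|u-\beta_0\|^2\preceq k_nL$ and

$$
\|\tilde\beta\|^2\preceq\sum_j\gamma_j^4\{1+(K\zeta)_j^2\}.
$$

Given $\gamma$, the quadratic form in $\zeta$ has trace $O(\sum_j\gamma_j^4)$ and bounded operator norm. By (4) and Lemma 1(b), the right side is $O(ne_4+qL)$ outside a rare event. Jensen's inequality completes the proof. ∎

Lemma 3 locates $\rho$ only up to logarithmic factors. The last lemma removes them.

**Lemma 5.** *In the regular case, $E_Q[\rho^41_{\mathcal G}]\preceq t^4$.*

**Proof of Lemma 5:** Let $k=k_n=C'q$. For a large constant $C_2$ define

$$
\begin{aligned}
\mathcal U&=\{u:|A\cup S|\le k,\ \|u-\beta_0\|^2\le C_2qL\},\\
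\mathcal N&=\{(\sigma,\rho):|\sigma^2-1|\le1/L,\ \mathcal D(\rho)\le C_2qL\},\\
\mathcal C&=\{\gamma:\|K^2\gamma\|_{(k)}^2\le C_2\delta^2qL\},\\
\mathcal Y&=\{Y:\|K\epsilon\|_{(k)}^2\le C_2qL\}.
\end{aligned}
$$

By (3), we can arrange that $\Pi(\gamma\notin\mathcal C\mid\sigma,\rho)\le e^{-C_0qL}$. All four conditions then hold outside a rare event. Also $\mathcal B\subset\mathcal N$, and $\rho\le\delta$ on $\mathcal N$.

*Step 1: factorization of the likelihood.* Let $\mathcal L_0$ be the likelihood ratio of $N(K\gamma,\sigma^2I)$ to $N(0,I)$ at $\epsilon$. By (1),

$$
\log\mathcal L=\log\mathcal L_0+\sigma^{-2}\{\langle\epsilon-K\gamma,K\Delta\rangle-\|K\Delta\|^2/2\}.
$$

Under the four conditions, $|\langle K^2\gamma,\Delta\rangle|\preceq\delta qL=q$. Replacing $\Delta$ by $u-\beta_0$ changes the expression by $O(q)$, since $\|\gamma_A\|\le\delta\sqrt k$. Replacing $\sigma^{-2}$ by one also changes it by $O(q)$. Thus

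$$
\mathcal L=\mathcal L_0\,e^{\ell(u)+O(q)},\qquad \ell(u)=\langle\epsilon,K(u-\beta_0)\rangle-\tfrac12\|K(u-\beta_0)\|^2. \tag{18}
$$

Put $J(\rho)=\int_{\mathcal U}e^{\ell(u)}\,\Pi(du\mid\rho)$, which is positive and finite. On vectors with support $A$, the prior density of $u$ is $(1-p_\rho)^{n-|A|}\prod_{j\in A}f_\rho(u_j)$, with all $|u_j|>\delta$. By (15), $np_\rho\le q$ for $\rho\le2t$. Hence (7) gives, on $\mathcal N$,

$$
J(\rho)\le e^{Cq}(\rho/t)^{\alpha k}J(t)\ \ (\rho\ge t),\qquad J(\rho)\ge e^{-Cq}J(t)\ \ (t\le\rho\le2t). \tag{19}
$$

The factor $J(t)$ carries all dependence on $\beta_0$, and it will cancel.

*Step 2: the denominator.* Let $Z_0=\int\mathcal L_0\,d\Pi(\cdot\mid\mathcal B)$. It satisfies (11). The part of this integral over $\gamma\notin\mathcal C$ has $P_0$-mean at most $e^{-C_0qL}$. That part is therefore at most $e^{-qL}/2$ outside a rare event, and we add this requirement to $\mathcal Y$.

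If $Y\in\mathcal Y$ and $Z_0\ge e^{-qL}$, then (18) and (19) give

$$
Z\ge e^{-Cq}J(t)\,\Pi(\mathcal B)\,Z_0 .
$$

Let $\mathcal H=\{u\in\mathcal U,\ \gamma\in\mathcal C,\ (\sigma,\rho)\in\mathcal N,\ \rho\ge t\}$. For a constant $c_0>0$ chosen below, set

$$
Z_1=\frac1{\Pi(\mathcal B)}\int_{\mathcal N\cap\{\rho\ge t\}}e^{c_0\mathcal D(\rho)}(\rho/t)^{\alpha k}\mathcal L_0\,d\Pi .
$$

For such $Y$ we obtain $E[e^{c_0\mathcal D(\rho)}1_{\mathcal H}\mid Y]\le e^{Cq}Z_1/Z_0$. By Jensen's inequality,

$$
E[\mathcal D(\rho)1_{\mathcal H}\mid Y]\preceq q+\log_+Z_1+\log_+(1/Z_0). \tag{20}
$$

If $Z_0<e^{-qL}$, then (20) holds as well, because $\mathcal D(\rho)\le C_2qL$ on $\mathcal H$. So it holds throughout $\mathcal Y$.

*Step 3: the numerator.* Define $U=(U_1,U_2,U_3)$ by

$$
U_1(x)=\frac{\|x\|^2-n}{\sqrt n},\qquad U_2(x)=\frac{x^\top Bx}{\|B\|_F},\qquad U_3(x)=\frac1{\sqrt n}\sum_{j=1}^n\psi_j((K^{-1}x)_j),
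$$

with $U_2=0$ if $B=0$. Then $E_0\|U(\epsilon)\|^2\preceq1$. For $(\sigma,\rho)\in\mathcal N$, the conditional means of $U_i(\xi)$ under $\mathbb P$ satisfy

$$
\mu_1=\sqrt n(\sigma^2+\kappa e_2-1),\qquad \mu_2=e_2\|B\|_F,\qquad \mu_3\ge\sqrt n(c\rho^4-Cp_\rho)\succeq\sqrt n\rho^4 .
$$

The last bound uses (16) and the fact that the laws of $\beta_j$ and $\gamma_j$ are at total variation distance $p_\rho\preceq(\rho L)^\alpha=o(\rho^4)$.

Each $U_i(\xi)$ deviates from $\mu_i$ by more than $|\mu_i|/2$ with probability at most $2e^{-c\mu_i^2}$. For $i=1,2$ this follows from (4), since $|\mu_1|\preceq\sqrt n$ and $e_2\|B\|\preceq1$. For $i=3$ it follows from the sub-Gaussian bound after (16). Using the largest of the three $|\mu_i|$, we find $c_0>0$ such that

$$
\mathbb E[e^{-\|U(\xi)\|^2}\mid\sigma,\rho]\le3\exp\{-2c_0\mathcal D(\rho)-c_0n(\sigma^2+\kappa e_2-1)^2\}.
$$

The left side equals $E_0[e^{-\|U(\epsilon)\|^2}\int\mathcal L_0\,\Pi(d\gamma\mid\rho)]$.

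Integration over $\sigma$ supplies a factor $O(n^{-1/2})$, which cancels the same factor in (10). Substituting $\rho=xt$ and using $\mathcal D(xt)\ge qx^4$ for $x\geq1$, we get

$$
E_0[e^{-\|U(\epsilon)\|^2}Z_1]\preceq\int_1^\infty x^{\alpha k+s-1}e^{-c_0qx^4}dx\le e^{Cq}.
$$

It follows that

$$
E_0\log_+Z_1\le E_0\|U(\epsilon)\|^2+\log\big(1+E_0[e^{-\|U(\epsilon)\|^2}Z_1]\big)\preceq q.
$$

Together with (11) and (20), this gives $E_Q[\mathcal D(\rho)1_{\mathcal H}1_{\mathcal Y}]\preceq q$. Hence $E_Q[\rho^41_{\mathcal H}1_{\mathcal Y}]\preceq t^4$. On the rest of $\mathcal G$, either $\rho<t$ or a rare event occurs. Since $\rho\le1$ on $\mathcal G$ and $n^{-4}\preceq t^4$, the lemma follows. ∎

**Proof of Theorem 3:** The lower bounds are Theorem 2. By (A1), squared errors in $\beta$ and in $K\beta$ have the same order.

For $\alpha>4$ we have $e_2\preceq\rho^2$ and $e_4\preceq\rho^4$. In the regular case, Lemmas 4 and 5 give $R_n^{\rm mean}\preceq qL+nt^4$ and $R_n^{\rm post}\preceq qL+nt^2\preceq nt^2$. This is (a).

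For (b), use $\rho\le L^Ct$ from Lemma 3 in place of Lemma 5.

For (c), Lemma 3 gives $\rho\le\bar\rho=(qL^C/n)^{1/\alpha}$ on $\mathcal G$. By (7), $e_4(\rho)\preceq\bar\rho^{\,\alpha}\log(1/\bar\rho)$ when $\alpha\le4$. Lemma 4 then gives the claim. ∎

**Corollary 1.** *Assume (A1), (A3), (B1) and (B2) with $\alpha>4$. Then $R_n^{\rm mean}\preceq q\log(n/q)$ if and only if*

$$
\liminf_{n\to\infty}v_n\log(n/q)>0.
$$

*For no sequence of kernels does the full posterior contract at the rate $q\log(n/q)$ uniformly over $\ell_0[q]$.*

**Proof:** If $v_n\succeq1/L$, Theorem 3(a) applies and $r_n\preceq qL$. Conversely, the last two terms defining $r_n$ are of larger order than $qL$. Thus $r_n\preceq qL$ forces $v_n\succeq1/L$. The final statement follows from (6), since $\sqrt{nr_n}\succeq\sqrt{nq}$ and $qL=o(\sqrt{nq})$. ∎

**Remark 5.** The same proofs give the first two rows of the table in Section 1, for every $\alpha>4$.

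If $\tau=q/n$ is fixed, Lemma 1 is unchanged and $\rho\preceq q/n$ on $\mathcal E$. The last step of Lemma 3 and (17) give $\|\Delta\|^2\preceq qL$ outside a rare event. The first bound of Lemma 4 then gives $R_n^{\rm mean}\le R_n^{\rm post}\preceq qL$. In particular, $qL$ is the minimax rate under (A1).

If $\sigma=\sigma_0$ is known and $\tau$ is learned, replace $\kappa$ by $0$. Then $B=K^2$ and $v_n$ is replaced by $1$. Center the quadratic forms in $B$ at $\operatorname{tr}B$. Delete $U_1$, the second constraint in $F$, and the factors $n^{-1/2}$ that arise from integration over $\sigma$. The result is $R_n^{\rm mean}\asymp qL$ and $R_n^{\rm post}\asymp\sqrt{nq}$ for every kernel satisfying (A1).

## 5. Gaussian and Polynomial Kernels

Polynomial kernel matrices typically satisfy $c_1b_nI\le K\le c_2b_nI$ with $b_n\to\infty$. Suppose that $1\le b_n\le n^C$ and that (B1) holds with $H_n=1$. Replace $(K,\beta,\tau)$ by $(K/b_n,b_n\beta,b_n\tau)$. The model and both risks are unchanged, (A1) holds, and (B1) holds with $H_n=b_n^{-s}$. Our risk bounds therefore apply, with $v_n$ computed from $K/b_n$.

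**Corollary 2.** *Assume (A3), (B1) with $H_n=1$, and (B2) with $\alpha>8$. Consider either of the following:*

*(i) the Gaussian kernel $\exp(-\|x_i-x_j\|^2/\theta)$, with $\|x_i-x_j\|^2\ge\theta\log(2n)$ for $i\ne j$;*

*(ii) the polynomial kernel $(x_i\cdot x_j+1)^\theta$, with fixed $\theta\ge1$, $x_i\cdot x_j=p\,1(i=j)$ and $n\le p\le n^C$.*

*Then $R_n^{\rm mean}\asymp\sqrt{nq}$ and $R_n^{\rm post}\asymp n^{3/4}q^{1/4}$.*

**Proof:** In (i), the off-diagonal entries are at most $1/(2n)$. Hence $\|K-I\|\le1/2$ and $v_n\le1/n$.

In (ii), $K=b_nI+\mathbf 1\mathbf 1^\top$ with $b_n=(p+1)^\theta-1\ge n$. All eigenvalues of $K/b_n$ equal one, except for a single eigenvalue in $[1,2]$. Again $v_n\le1/n$.

In both cases $r_n=\sqrt{nq}$, and Theorem 3(a) applies. ∎

Case (i) includes every design meeting the separation condition $\|x_i-x_j\|^2\ge2\theta\log n$ of Fang and Ghosh (2022).

**Remark 6.** A single family of designs shows the whole transition. Place the $x_i$ on a line with spacing $d_n$, where $d_n^2\ge\theta\log3$, and use the Gaussian kernel. The off-diagonal row sums are below $0.7$, so (A1) holds, and $v_n\asymp e^{-2d_n^2/\theta}$. For $\alpha>8$,

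$$
R_n^{\rm mean}\asymp q\log(n/q)+\min\{qe^{2d_n^2/\theta},\sqrt{nq}\}.
$$

The posterior mean attains the minimax rate exactly when $d_n^2\le(\theta/2)\log\log(n/q)+O(1)$. Moving the points further apart drives $K$ toward the identity and makes the estimator worse.

## 6. Discussion

Condition (A1) suffices for the minimax rate when the global parameter is suitably fixed. It no longer suffices when the global parameter and the error variance are both learned. Under (B2) with a finite fourth moment, the posterior mean then needs $v_n\succeq1/\log(n/q)$, and the full posterior misses the minimax rate for every kernel. Since $v_n$ depends only on the covariates, it can be computed before any response is observed.

Our bounds match up to constants in the regular case. When $4<\alpha\le8$ and $v_n$ is too small for Theorem 3(a), they determine the power of $n/q$ but leave a gap of a power of $\log(n/q)$.

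Condition (B1) excludes hyperpriors that force $\tau$ to be very small, and Remark 5 shows that some such exclusion is necessary. We have not treated Type II maximum likelihood estimation of $(\tau,\sigma)$. The confounding arises in the marginal likelihood itself, so it is natural to ask whether that method has the same worst-case rates.
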